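# The sample size needed to rule out an inner envelope

Claude

*Autonomous unpublished manuscript*

## Summary

The efficiency gains of an inner envelope depend on choosing its dimension without overestimation. We determine how many observations this requires in the most favourable case. For normal regressions with $r$ responses, $p=r-q$ predictors and an error covariance matrix with condition number at most a fixed $\kappa$, we find the order of the smallest sample size at which inner envelope dimension $d$ can be reliably rejected, for all $1\le d\le p<r$. When $d=1$ and $q=o(\log r)$, this sample size is asymptotically $8r^2\log r/(q\log\kappa)^2$. The lower bounds hold at every regression in the class, however strong its signal. An explicit regression, with tests tailored to it, attains them. With $p$ in place of $q$, the same threshold governs the inference that the ordinary envelope is the whole response space.

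*Some key words:* Dimension selection; Envelope model; Inner envelope; Kantorovich inequality; Reducing subspace.

## 1. Introduction

Consider $n$ independent observations from the multivariate linear regression

$$Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N_r(0,\Sigma),\tag{1}$$

where $\Sigma>0$ and $\beta\in\mathbb R^{r\times p}$ has rank $p<r$. The predictors are nonstochastic and centred. A nonsingular linear transformation of them leaves $\mathcal B=\mathrm{span}(\beta)$ unchanged, so we take their sample covariance matrix to be $I_p$. Throughout, $n\ge r+p+1$, which makes the residual covariance matrix nonsingular.

Cook et al. (2010) showed that $\beta$ can be estimated more efficiently when $\mathcal B$ lies in a proper reducing subspace of $\Sigma$. For regressions with no such subspace, Su & Cook (2012) proposed using the largest reducing subspace contained in $\mathcal B$, the inner envelope. They select its dimension by information criteria or likelihood ratio tests, and note that the Bayes criterion is consistent. Schott (2013) studied the likelihood ratio test for ordinary envelopes, Zhang & Mai (2018) proved consistency of model-free envelope dimension selection, and Ma et al. (2022) developed semiparametric inner envelopes. Silin & Fan (2020) treated high-dimensional tests of a specified eigenspace. These results do not say how large a sample must be before any method can exclude a false inner envelope.

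In this article we (a) find exactly how far, in terms of the Kantorovich ratio, a subspace can be from containing an eigenvector; (b) determine, up to constants and for bounded condition number, the smallest sample size at which each dimension can be rejected; and (c) obtain the sharp constant for dimension one when $r-p=o(\log r)$. A minimax bound asserts that some regression is difficult. Our lower bounds assert that all regressions in the class are difficult. They exceed the order of the basic requirement $n\ge r+p+1$ only when $r-p$ is small relative to $r$ or, for ordinary envelopes, when $p$ is small relative to $r$.

Several ideas are borrowed. Problem (a) is related to the distance to uncontrollability, whose computation for a given system was studied by Eising (1984), Karow & Kressner (2009) and Mengi (2012). Cutting a spectrum into short intervals is the device behind the Weyl–von Neumann theorem (Kato, 1966, Ch. X). Our mixture arguments follow those for sparse signal detection (Baraud, 2002; Collier et al., 2017) and covariance testing (Cai & Ma, 2013).

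We write $P_{\mathcal V}$ for the projection onto $\mathcal V$, and $Q_{\mathcal V}=I-P_{\mathcal V}$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\hat\beta$ is the least squares estimator. For fixed $\kappa>1$, let $\Theta_\kappa$ be the set of $\theta=(\alpha,\beta,\Sigma)$ for which $\Sigma$ has condition number at most $\kappa$. Put

$$q=r-p,\qquad k=\lceil p/q\rceil,\qquad L=\log\kappa,\qquad h=L/k,$$

so that $kq<r\le(k+1)q$.

## 2. Inner envelopes

The inner envelope $\mathcal{IE}_\Sigma(\mathcal B)$ is the span of the eigenvectors of $\Sigma$ that lie in $\mathcal B$. For $1\le d\le p$, the inner envelope model of dimension $d$ is thus the hypothesis

$$H_d:\quad \mathcal B\text{ contains }d\text{ orthonormal eigenvectors of }\Sigma.\tag{2}$$

Equivalently, $\dim\{\mathcal{IE}_\Sigma(\mathcal B)\}\ge d$. Too small a working dimension gives a correct model with some loss of efficiency, while too large a dimension gives a false model.

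Model (2) has $dq$ fewer parameters than (1). Let $\Lambda(d)$ be twice the difference between their maximized loglikelihoods. Su & Cook (2012, § 3·6) refer $\Lambda(d)$ to the $\chi^2_{dq}$ distribution. Akaike's criterion prefers dimension $d$ to dimension zero when $\Lambda(d)<2dq$, and the Bayes criterion does so when $\Lambda(d)<dq\log n$.

## 3. Ruling out an inner envelope

### 3·1. *Motivation*

Since $\mathcal B$ has codimension $q$, it meets the span of any $q+1$ eigenvectors of $\Sigma$. When $k$ is large, many sets of $q+1$ consecutive eigenvalues are nearly equal, so $\mathcal B$ contains many approximate eigenvectors. Every regression in $\Theta_\kappa$ is therefore surrounded by inner envelope models, and a test must exclude all of them at once.

### 3·2. *An extremal example*

For a unit vector $v$, let $\psi_\Sigma(v)=(v^{\mathrm T}\Sigma v)(v^{\mathrm T}\Sigma^{-1}v)$. This ratio is at least one, with equality exactly at eigenvectors.

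Split $v\in\mathbb R^r$ into blocks $v_0,\ldots,v_k$. The first $k$ have length $q$, and the last has length $r-kq$ and is padded with zeros when blocks are added. Define

$$\Sigma_0v=(\lambda_0v_0,\ldots,\lambda_kv_k),\quad \lambda_j=e^{jh},\qquad \mathcal B_0=\{v:v_0+\cdots+v_k=0\}.\tag{3}$$

Then $\Sigma_0$ has condition number $\kappa$ and $\mathcal B_0$ has dimension $p$.

**Proposition 1.** *If $\Sigma>0$ has condition number at most $\kappa$ and $\dim(\mathcal B)=p$, then*

$$\min_{v\in\mathcal B,\ \|v\|=1}\psi_\Sigma(v)\le\cosh^2\Bigl(\frac{\log\kappa}{2k}\Bigr).$$

*Equality holds for* (3).

For $k=1$ the right-hand side is Kantorovich's constant $(\kappa+1)^2/(4\kappa)$. All proofs are in the Appendix.

### 3·3. *Likelihood-based methods*

Proposition 1 gives a deterministic bound on the likelihood ratio.

**Proposition 2.** *For any data set in which $\hat\beta$ has rank $p$ and the residual covariance matrix has condition number $\hat\kappa<\infty$,*

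$$\Lambda(d)\le\frac{n(\log\hat\kappa)^2}{4}\sum_{i=0}^{d-1}\Bigl\lceil\frac{p-i}{q}\Bigr\rceil^{-2}.$$

*In particular, $\Lambda(d)\le nd(\log\hat\kappa)^2/k^2$ for $d\le p/2$.*

Thus, if $n<qk^2/(\log\hat\kappa)^2$, then $\Lambda(d)$ is below its degrees of freedom for every $d\le p/2$. As an illustration of the first bound, take $r=50$ and $p=48$. The Bayes criterion then selects a nontrivial inner envelope for every data set with $\hat\kappa\le100$ and $n\le1600$. We next determine how much of this difficulty is shared by all methods.

### 3·4. *The sample size for each dimension*

A test is a function $\phi$ of the data with values in $[0,1]$, giving the probability of rejection. Fix $\eta\in(0,1/2)$. Let $n_d$ be the least $n\ge r+p+1$ for which there exist a test $\phi$ and at least one $\theta\in\Theta_\kappa$ with

$$\sup_{\theta'\in H_d}\mathrm E_{\theta'}(\phi)\le\eta,\qquad \mathrm E_\theta(\phi)\ge1-\eta.\tag{4}$$

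Define

$$R_d=\begin{cases}k^2\{q+\log(k/d^2)\},& d\le k^{1/2},\\ qk^{5/2}/d,&k^{1/2}<d\le r/2,\\ \{(r-d)/q\}^{3/2},&d>r/2.\end{cases}$$

**Theorem 1.** *There are positive constants $c_0$ and $C_0$, depending only on $\kappa$ and $\eta$, such that the following hold under model* (1) *for all $1\le d\le p<r$.*

(i) *If $r+p+1\le n\le c_0R_d$, then every test $\phi$ and every $\theta\in\Theta_\kappa$ satisfy*

$$\mathrm E_\theta(\phi)\le\sup_{\theta'\in H_d}\mathrm E_{\theta'}(\phi)+\eta.\tag{5}$$

*The supremum may be restricted to $\theta'=(\alpha,\beta,\Sigma')\in H_d$ with $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\le C_0q/(r-d)$.*

(ii) *If $n\ge C_0(r+R_d)$, then* (4) *holds for some test and some $\theta\in\Theta_\kappa$.*

*Consequently $n_d$ is of exact order $r+R_d$.*

For $q=1$ the order is $r^2\log r$ at $d=1$, $r^2$ at $d=r^{1/2}$ and $r^{3/2}$ at $d=r/2$. It falls to $r$ only when $r-d=O(r^{2/3})$.

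The regression in part (ii) is (3), enlarged by one eigenspace when $d>r/2$, with a sufficiently strong signal. The test is designed for that regression. Its purpose is to show that the lower bound cannot be raised, and it is not proposed as a general selection method.

### 3·5. *The sharp threshold for $d=1$*

To reject $H_1$ is to conclude that there is no inner envelope. Here the constant can be identified.

**Theorem 2.** *Under model* (1), *fix $\kappa$, $\eta$ and $\epsilon\in(0,1)$, and let $k\to\infty$.*

(i) *If $n\le(1-\epsilon)8k^2\log k/L^2$, then* (5) *eventually holds with $d=1$ for every test and every $\theta\in\Theta_\kappa$.*

(ii) *If $q=o(\log k)$ and $n\ge(1+\epsilon)8k^2\log k/L^2$, then* (4) *eventually holds with $d=1$ for some test and some $\theta\in\Theta_\kappa$.*

*Hence, if $r\to\infty$ and $q=o(\log r)$,*

$$n_1=\{8+o(1)\}\frac{r^2\log r}{(q\log\kappa)^2}.$$

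## 4. Consequences for dimension selection

### 4·1. *Inner envelopes*

Applying Theorem 1(i) to the test that rejects when $\hat d<d$ gives the next result.

**Corollary 1.** *Suppose that, at every parameter value, a selection rule $\hat d$ underestimates the inner envelope dimension with probability at most $\eta$. If $n\le c_0R_d$, then $\mathrm{pr}_\theta(\hat d\ge d)\ge1-2\eta$ at every $\theta\in\Theta_\kappa$, including those with no inner envelope.*

We can now say how far the methods of Su & Cook (2012) can be improved. For bounded $\hat\kappa$ and $d\le p/2$, Proposition 2 shows that they need a sample size of order at least $qk^2$ to reject $H_d$ in favour of the standard model. For $d\le k^{1/2}$, no valid test can lower this order at any $\theta\in\Theta_\kappa$. For $k^{1/2}<d\le p/2$, the order can be lowered at a favourable regression by the factor $\min(d/k^{1/2},k)$, and by no larger factor.

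### 4·2. *Envelopes*

Let $\mathcal E_\Sigma(\mathcal B)$ be the smallest reducing subspace containing $\mathcal B$. Its orthogonal complement is $\mathcal{IE}_\Sigma(\mathcal B^\perp)$ (Su & Cook, 2012, Proposition 2).

**Corollary 2.** *For $1\le d\le r-p$, Theorems 1 and 2 hold for the hypothesis $\dim\{\mathcal E_\Sigma(\mathcal B)\}\le r-d$ in place of $H_d$, with $q=p$ and $k=\lceil(r-p)/p\rceil$.*

Each data analysis of Su & Cook (2012) turns to an inner envelope after inferring that $\mathcal E_\Sigma(\mathcal B)=\mathbb R^r$. With $p$ fixed and $r\to\infty$, that first inference cannot be made reliably at any $\theta\in\Theta_\kappa$ with fewer than $\{8+o(1)\}r^2\log r/(p\log\kappa)^2$ observations. By comparison, $\Sigma$ is estimated consistently in spectral norm as soon as $n/r\to\infty$.

## Appendix

### *Preliminaries*

The positive constants $c$ and $C$ depend only on $\kappa$ and may change between occurrences. The *width* of a set of eigenvectors is the logarithm of the ratio of its largest to its smallest eigenvalue. Kantorovich's inequality states that $\psi_\Sigma(v)\le\cosh^2(w/2)$ on the span of a set of width $w$.

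If $O$ is uniform on the rotation group $SO(m)$, $m\ge2$, and $f$ is $\ell$-Lipschitz for the Frobenius norm, then

$$\mathrm E\exp\{f(O)-\mathrm Ef(O)\}\le\exp(C\ell^2/m).\tag{A1}$$

This follows from Meckes (2019, Theorem 5.17) for $m\ge3$, and from boundedness for $m=2$. Expanding the logarithm shows that, for a square matrix $M$ with $\|M\|\le1/2$,

$$-\log\det(I-M)\le\mathrm{tr}(M)+\|M\|_F^2.\tag{A2}$$

We also use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), and standard net arguments and norm bounds for Gaussian matrices (Vershynin, 2018, Ch. 4).

### *Proofs of the propositions*

*Proof of Proposition 1.* Number an orthonormal eigenbasis $0,\ldots,r-1$ in increasing order of the eigenvalues. The $k$ windows $\{jq,\ldots,(j+1)q\}$, $0\le j<k$, have total width at most $L$, so one has width at most $h$. Its span meets $\mathcal B$ nontrivially, and Kantorovich's inequality gives the bound.

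For a unit vector $v\in\mathcal B_0$, we have $\psi_{\Sigma_0}(v)^{1/2}=\min_x\sum_j\cosh(jh-x)\|v_j\|^2$. It therefore suffices to prove $\sum_jg_j\|v_j\|^2\ge0$ for every real $x$, where

$$g_j=\cosh(jh-x)-\cosh(h/2)=2\sinh(y_j)\sinh(y_{j+1}),\qquad y_j=(jh-x-h/2)/2.$$

Suppose that some $g_i<0$. Then all other $g_j$ are positive and $y_0<0<y_{k+1}$. By telescoping,

$$\sum_{j=0}^kg_j^{-1}=\frac{\coth y_0-\coth y_{k+1}}{2\sinh(h/2)}<0,$$

so $\sum_{j\ne i}g_j^{-1}<|g_i|^{-1}$. Since $v_i=-\sum_{j\ne i}v_j$, the Cauchy–Schwarz inequality gives $|g_i|\,\|v_i\|^2\le\sum_{j\ne i}g_j\|v_j\|^2$. □

*Proof of Proposition 2.* Let $S_0$ be the residual covariance matrix with divisor $n$. Having chosen $x_0,\ldots,x_{i-1}$, let $S_i$ be the compression of $S_0$ to their orthogonal complement. Its condition number is at most $\hat\kappa$. The part of $\mathrm{span}(\hat\beta)$ in this complement has dimension $p-i$ and codimension $q$. By Proposition 1 and $2\log\cosh x\le x^2$, that part contains a unit vector $x_i$ with

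$$\log\psi_{S_i}(x_i)\le\tfrac14(\log\hat\kappa)^2\lceil(p-i)/q\rceil^{-2}.$$

Let $Q$ project onto the complement of $x_0,\ldots,x_{d-1}$, and put $\tilde\Sigma=\sum_iP_{x_i}S_0P_{x_i}+QS_0Q$. Then $(\bar Y,\hat\beta,\tilde\Sigma)\in H_d$ and $\mathrm{tr}(\tilde\Sigma^{-1}S_0)=r$. Since $\det S_{i+1}=(x_i^{\mathrm T}S_i^{-1}x_i)\det S_i$,

$$\Lambda(d)\le n\log(\det\tilde\Sigma/\det S_0)=n\sum_{i<d}\log\psi_{S_i}(x_i).$$

Finally, $\lceil(p-i)/q\rceil\ge k/2$ for $i\le p/2$. □

### *Proofs of the lower bounds*

Keep $\alpha$ and $\beta$ fixed, and replace $\Sigma$ by $\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$, where $\Delta$ is a random symmetric matrix with $\|\Delta\|\le1/2$. Gaussian integration shows that the chi-squared divergence of the resulting mixture from the law of the data under $\theta$ satisfies

$$1+\chi^2=\mathrm E\det(I-\Delta\Delta')^{-n/2},\tag{A3}$$

where the prime denotes an independent copy. If the mixture is supported on $H_d$ and $\chi^2\le\eta^2$, then (5) follows.

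The first lemma finds, inside an arbitrary regression, an isotropic family of perturbations that create eigenvectors in $\mathcal B$.

**Lemma A1.** *Let $\mathcal R$ be spanned by $9q$ orthonormal eigenvectors of $\Sigma$, of width less than $w$. There are $s\in(0,w]$ and a matrix $U$ with $4q$ orthonormal columns in $\mathcal R$ with the following property. If $J$ is symmetric and has eigenvalue $-1$ with multiplicity $t$, then $\Sigma^{1/2}(I+sUJU^{\mathrm T})\Sigma^{1/2}$ has $t$ orthonormal eigenvectors in $\mathcal R\cap\mathcal B$.*

*Proof.* Let $\omega$ be $e^{-w}$ times the largest eigenvalue on $\mathcal R$, and let $F=\Sigma-\omega I$, which is positive definite on $\mathcal R$. On an $8q$-dimensional subspace of $\mathcal R\cap\mathcal B$, choose a basis $f_1,\ldots,f_{8q}$ that is orthonormal for $F$ and diagonalizes the quadratic form $F\Sigma^{-1}F$. Order the diagonal values so that $0<s_1\le\cdots\le s_{8q}\le1-e^{-w}$, and put $s=s_{4q}$.

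For each $i\le4q$, some $F$-unit combination of $f_i$ and $f_{8q+1-i}$ gives the second form the value $s$. These combinations are the columns of a matrix $V$ with $V^{\mathrm T}FV=I$ and $V^{\mathrm T}F\Sigma^{-1}FV=sI$. Set $U=s^{-1/2}\Sigma^{-1/2}FV$. The perturbed matrix is $\Sigma+FVJV^{\mathrm T}F$. If $Jz=-z$, it maps $Vz$ to $\Sigma Vz-FVz=\omega Vz$. □

*Proof of Theorem 1(i).* If $(r-d)/q$ is bounded, so is $R_d/r$. Since $r<n\le c_0R_d$, choosing $c_0$ small allows us to assume that $(r-d)/q$, and hence $k$, exceeds any given constant. In particular we take $k\ge\max(400,42L)$.

*Case 1: $d\le r/10$.* Form $\lfloor r/(9q)\rfloor\ge r/(10q)$ disjoint groups of $9q$ consecutive eigenvectors, and retain the narrower half, rounded up. This leaves $K\ge r/(20q)\ge k/20$ groups, each of width at most $20L/k$. Apply Lemma A1 to each with $w=21L/k$.

Put $m=\min(d,K)$ and $t=\lceil d/m\rceil$, so that $t\le2q$ and $d\le mt\le2d$. Choose $m$ of the $K$ groups uniformly at random. Independently in each chosen group take

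$$J=\begin{pmatrix}0&Z\\Z^{\mathrm T}&0\end{pmatrix},\qquad Z=O_1\Pi O_2,$$

where $O_1,O_2$ are independent and uniform on $SO(2q)$, and $\Pi$ is a fixed projection of rank $t$. Let $\Delta$ be the sum of the matrices $sUJU^{\mathrm T}$. Each $J$ has eigenvalue $-1$ with multiplicity $t$, so the perturbed regression is in $H_d$. Also $\|\Delta\|\le21L/k$.

Only groups chosen in both copies contribute to (A3). Each contributes a factor with expectation

$$\mathrm E\det(I-s^2O_1M)^{-n},\qquad M=\Pi O_2Z'^{\mathrm T}.\tag{A4}$$

Suppose that all these expectations are at most $B\ge1$. The number of common groups is hypergeometric, and comparison with the binomial distribution (Hoeffding, 1963, Theorem 4) gives

$$1+\chi^2\le\{1+m(B-1)/K\}^m\le\exp\{m^2(B-1)/K\}.\tag{A5}$$

Write $x=n/k^2$, so that $ns^2\le Cx$. Apply (A2), and then (A1) to the centred function $O_1\mapsto\mathrm{tr}(O_1M)$. Since $n\ge q$, (A4) is at most $\mathrm E\exp(Cx^2\|M\|_F^2/q)$.

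Given $Z'$, the norm $\|M\|_F$ is $1$-Lipschitz in $O_2$ and has second moment $t^2/(2q)$. Its centred version $\zeta$ therefore satisfies $\|M\|_F^2\le t^2/q+2\zeta^2$. By (A1), $\mathrm E\exp(y\zeta^2)\le\exp(Cy/q)$ for $0\le y\le cq$. We may thus take $B=\exp(Cx^2t^2/q^2)$ when $x\le cq$. When $t=1$ we may also take $B=e^{Cx}$, because the determinant in (A4) is then at least $1-s^2$.

The condition $n\le c_0R_d$ leaves two possibilities. In the first, $x\le2c_0q\min(1,k^{1/2}/d)$. As $t\le1+20d/k$, we have $xt/q\le4c_0$. For small $c_0$, the first choice of $B$ gives

$$m^2(B-1)/K\le Cx^2d^2/(q^2k)\le Cc_0^2.$$

In the second, $d\le k^{1/2}\le K$ and $x\le2c_0\log(k/d^2)$. Then $m=d$ and $t=1$. For small $c_0$, the second choice gives $B\le(k/d^2)^{Cc_0}\le1+Cc_0k/d^2$, so $m^2(B-1)/K\le Cc_0$. In both cases (A5) yields $\chi^2\le\eta^2$ when $c_0$ is small enough.

*Case 2: $d>r/10$.* Put $K=\lfloor(r-d)/(5q)\rfloor$. Since $d>k^{1/2}$, we have $R_d\le CK^{3/2}$. Partition the eigenbasis into at most $K$ groups of width at most $w=L/K$. Groups of size at most $5q$ are left unchanged.

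Decompose the span $\mathcal R$ of any other group orthogonally as $\mathcal X_1+\mathcal X_2+\mathcal X_3$, where $\mathcal X_1=P_{\mathcal R}\mathcal B^\perp$, $\dim(\mathcal X_2)=4q$ and $\Sigma\mathcal X_1\subseteq\mathcal X_1+\mathcal X_2$. This is possible because $\dim(\mathcal X_1)\le q$. In this decomposition $\Sigma_{13}=0$. Write $\Sigma_{22}=\bar\lambda I+F$, with $\mathrm{tr}(F)=0$.

Independently in each group let $J=O\,\mathrm{diag}(I_{2q},-I_{2q})O^{\mathrm T}$, with $O$ uniform on $SO(4q)$. Orthogonal invariance, together with $\mathrm{tr}(J)=0$ and $J^2=I$, gives

$$\mathrm E(J)=0,\qquad \mathrm E(JFJ)=\xi F,\qquad \xi=\frac{4q-2}{(4q-1)(4q+2)}.$$

Make the replacements

$$\Sigma_{12}\mapsto\Sigma_{12}(I+J),\qquad \Sigma_{23}\mapsto(I-J)\Sigma_{23},\qquad \Sigma_{22}\mapsto\bar\lambda I+\frac{F+JFJ}{1+\xi},$$

and the corresponding replacements of the transposed blocks. The new middle block commutes with $J$, so $\mathcal X_1+\ker(I-J)$ reduces the new matrix. Its complement in $\mathcal R$ is also reducing, and lies in $\mathcal B$ because it is orthogonal to $\mathcal X_1$. The new inner envelope therefore has dimension at least $r-5qK\ge d$.

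The norms of $\Sigma_{12}$, $\Sigma_{23}$ and $F$ are at most $Cw\bar\lambda$. Hence the part $\Delta_g$ of $\Delta$ in group $g$ has norm at most $Cw$ and is $Cw$-Lipschitz in $O$. It has mean zero and rank at most $8q$. Given $\Delta_g'$, the function $\mathrm{tr}(\Delta_g\Delta_g')$ is centred and $Cw^2q^{1/2}$-Lipschitz. By (A1) and (A2),

$$\mathrm E\det(I-\Delta_g\Delta_g')^{-n/2}\le\exp(Cn^2w^4+Cnqw^4)\le\exp(Cn^2w^4).$$

Multiplying over groups gives $1+\chi^2\le\exp(Cn^2/K^3)\le\exp(Cc_0^2)$, as required. In both cases $\|\Delta\|\le Cq/(r-d)$. □

*Proof of Theorem 2(i).* Choose $\gamma\in(0,1)$ with $(1+\gamma)^3(1-\epsilon)<1$. At least $\gamma k/(1+\gamma)$ of the windows in the proof of Proposition 1 have width at most $(1+\gamma)h$. Keeping the more frequent parity of the index leaves $K\ge\gamma k/4$ disjoint windows.

In the span of the $j$th, choose a unit vector $v\in\mathcal B$ and put $\Sigma_j=P_v\Sigma P_v+Q_v\Sigma Q_v$. Then $(\alpha,\beta,\Sigma_j)\in H_1$. Apart from ones, the eigenvalues of $\Sigma_j^{-1}\Sigma$ are $1\pm\rho_j$, where $1-\rho_j^2=1/\psi_\Sigma(v)$. Thus $\rho_j\le(1+\gamma)h/2$.

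The likelihood ratios $\ell_j$ of these regressions relative to $\theta$ depend on disjoint sets of principal components of the errors. Under $\theta$ they are therefore independent, with mean one. Gaussian integration gives, uniformly in $j$ and $\theta$,

$$\mathrm E_\theta(\ell_j^{1+\gamma})=\left\{\frac{(1-\rho_j^2)^{1+\gamma}}{1-(1+\gamma)^2\rho_j^2}\right\}^{n/2}\le k^{\gamma(1+\gamma)^3(1-\epsilon)+o(1)}=o(K^\gamma).$$

By the inequality of von Bahr & Esseen (1965),

$$\mathrm E_\theta\Bigl|K^{-1}\sum_j\ell_j-1\Bigr|^{1+\gamma}\le2K^{-1-\gamma}\sum_j\mathrm E_\theta|\ell_j-1|^{1+\gamma}\to0.$$

Hence the total variation distance between the equal mixture and the law under $\theta$ tends to zero. □

### *Proofs of the upper bounds*

For example (3) and real $\mu$, define the diagonal matrices

$$N_\mu=I+h^{-1}|\Sigma_0-\mu I|,\qquad W_\mu=N_\mu^{-2/5}.$$

Let $N_{\mu j}$ be the value of $N_\mu$ on block $j$. For $a=0,1,\ldots$, let $P_{\mu a}$ project onto the blocks with $2^a\le N_{\mu j}<2^{a+1}$. Consecutive $\lambda_j$ differ by at least $h$, so there are at most $2^{a+2}$ such blocks.

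**Lemma A2.** *There is an absolute constant $\delta\in(0,1]$ such that, for all real $\mu,\mu'$ and all $v\in\mathcal B_0$,*

$$\|W_\mu(\Sigma_0-\mu I)v\|\ge3\delta h\|W_\mu^{-1}v\|,\tag{A6}$$

$$\mathrm{tr}(W_\mu^2W_{\mu'}^2)\le Cq(1+|\mu-\mu'|/h)^{-3/5}.\tag{A7}$$

*Proof.* At most one index $i$ has $|\lambda_i-\mu|<h/2$. Every other index has $|\lambda_j-\mu|\ge hN_{\mu j}/3$, so the squared left side of (A6) is at least $(h/3)^2\sum_{j\ne i}N_{\mu j}^{6/5}\|v_j\|^2$. If $i$ exists, then $N_{\mu i}\le3/2$ and

$$\|v_i\|^2\le\Bigl(\sum_jN_{\mu j}^{-6/5}\Bigr)\sum_{j\ne i}N_{\mu j}^{6/5}\|v_j\|^2.$$

The first factor is bounded by an absolute constant, which proves (A6).

For (A7), put $y=1+|\mu-\mu'|/h$ and note that $\max(N_{\mu j},N_{\mu'j})\ge y/2$. The blocks with $N_{\mu j}\le N_{\mu'j}$ contribute at most $Cq\sum_a2^{a/5}\max(2^a,y)^{-4/5}\le Cqy^{-3/5}$. The remaining blocks are treated symmetrically. □

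*Proof of Theorem 1(ii).* We first treat $d\le r/2$. Let $\theta_0=(0,\beta_0,\Sigma_0)$, where $\beta_0$ is $\tau$ times an orthonormal basis matrix for $\mathcal B_0$. Write $D=\Sigma-\Sigma_0$, and let $S$ be the unbiased residual covariance matrix. We will choose a large constant $A$ and then choose $C_0$ large in terms of $A$.

*Step 1: localization.* Put $\epsilon_0=(\kappa-\kappa^{1/2})/8$. The test will reject only if

$$\|S-\Sigma_0\|\le\epsilon_0,\qquad\|\hat\beta-\beta_0\|\le1.\tag{A8}$$

If $\|D\|>2\epsilon_0$, take a unit vector $x$ with $|x^{\mathrm T}Dx|>2\epsilon_0$. Then (A8) forces $|x^{\mathrm T}Sx/x^{\mathrm T}\Sigma x-1|\ge\epsilon_0/(\kappa+2\epsilon_0)$, which has probability at most $C/n$. If $\|D\|\le2\epsilon_0$, then $\mathrm E\|S-\Sigma\|$ and $\mathrm E\|\hat\beta-\beta\|$ are at most $C(r/n)^{1/2}$.

Thus, up to error probabilities $C(r/n)^{1/2}$, condition (A8) holds under $\theta_0$, and we need only consider null parameters with $\|D\|\le2\epsilon_0$ and $\|\beta-\beta_0\|\le2$. For these, $\mathcal B$ tends uniformly to $\mathcal B_0$ as $\tau\to\infty$.

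Let $\mathcal M$ be the set of multiples of $\delta h$ in $[0,\kappa+2\epsilon_0]$, so that $|\mathcal M|\le Ck$. Take $\tau$ so large that (A6) holds with $2\delta$ in place of $3\delta$ for all such $\mathcal B$, all $v\in\mathcal B$ and all $\mu\in\mathcal M$.

*Step 2: what the null hypothesis forces.* Take $d$ orthonormal eigenvectors in $\mathcal B$ and round their eigenvalues down to $\mathcal M$. Suppose that $d_\mu$ of them are assigned to $\mu$. For $v$ in their span, $\|(\Sigma-\mu I)v\|\le\delta h\|v\|$. Since $\|W_\mu\|\le1$,

$$\|W_\mu Dv\|\ge2\delta h\|W_\mu^{-1}v\|-\delta h\|v\|\ge\delta h\|W_\mu^{-1}v\|.$$

Therefore

$$W_\mu DW_\mu\text{ has at least }d_\mu\text{ singular values not less than }\delta h.\tag{A9}$$

*Step 3: quadratic statistics.* The residuals can be transformed into $n-p-1$ independent $N(0,\Sigma)$ vectors. Split them into four equal parts, discarding any remainder. Let $D_1,\ldots,D_4$ be the four sample second moment matrices minus $\Sigma_0$. They are independent with mean $D$, and $\mathrm{var}\langle M,D_i\rangle\le C\|M\|_F^2/n$ for every $M$.

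Let $\mathcal Q$ be a positive semidefinite operator on matrices. For $i\ne j$, the statistic $T=\langle D_i,\mathcal QD_j\rangle$ has mean $\langle D,\mathcal QD\rangle$ and variance at most

$$C\{\|\mathcal Q\|\langle D,\mathcal QD\rangle/n+\mathrm{tr}(\mathcal Q^2)/n^2\}.$$

If $z>0$ and $2nz\ge A\{\mathrm{tr}(\mathcal Q^2)\}^{1/2}$, Chebyshev's inequality gives

$$\mathrm{pr}(T>z)\le C/A\ \text{ if }D=0,\qquad \mathrm{pr}(T\le z)\le C/A\ \text{ if }\langle D,\mathcal QD\rangle\ge2z.\tag{A10}$$

*Step 4: screening.* If $d>k^{1/2}$, flag every point of $\mathcal M$. Otherwise put $u=q+\log(k/d^2)$, and flag $\mu$ if, for some $a\le b$,

$$\|P_{\mu a}D_1P_{\mu b}D_2P_{\mu a}\|>z_{ab},\qquad z_{ab}=A\,2^{11(a+b)/20}u/n.\tag{A11}$$

Only indices with $2^b\le Ck$ matter.

Under $\theta_0$, fix unit vectors $x,y$ in the range of $P_{\mu a}$ and put $t=18q2^a+2u+b+3$, so that $q2^b+t\le Cn$. Bernstein's inequality and a net of the range of $P_{\mu b}$ give $\|P_{\mu b}D_1x\|\le C\{(q2^b+t)/n\}^{1/2}$, except with probability $2e^{-t}$. Applying Bernstein's inequality again, conditionally on $D_1$, gives

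$$|x^{\mathrm T}D_1P_{\mu b}D_2y|\le Cn^{-1}\{t(q2^b+t)\}^{1/2}\le Cun^{-1}2^{(a+b)/2}(1+b)^{1/2},$$

except with total probability $4e^{-t}$. A $1/4$-net for each of $x$ and $y$ gives at most $\exp(18q2^a)$ pairs. For large $A$, the probability of flagging $\mu$ is thus at most

$$\sum_{b\ge0}4(b+1)e^{-2u-b-3}\le e^{-2u}\le(d^2/k)^2.\tag{A12}$$

Let $\mathcal F$ be the flagged set and $m=\min(d^2,k)$. By Markov's inequality, in either range of $d$ we have $|\mathcal F|\le Am$ with probability at least $1-C/A$ under $\theta_0$.

Now consider a null parameter and $d\le k^{1/2}$. Call $\mu$ *quiet* if $\|P_{\mu b}DP_{\mu a}\|^2\le2z_{ab}$ for all $a\le b$. If this fails at $(a,b)$, let $x$ be a leading right singular vector of $P_{\mu b}DP_{\mu a}$. Apply (A10) to $\mathcal Q(M)=P_{\mu b}Mxx^{\mathrm T}$, for which $\mathrm{tr}(\mathcal Q^2)\le4q2^b$. This shows that a point which is not quiet is flagged with probability at least $1-C/A$. At a quiet point,

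$$\|N_\mu^{-3/10}DN_\mu^{-3/10}\|\le(2Au/n)^{1/2}\sum_{a,b\ge0}2^{-(a+b)/40}\le C(Au/n)^{1/2}.\tag{A13}$$

The same bound holds for $\|W_\mu DW_\mu\|$. As $n\ge C_0k^2u$, it is less than $\delta h$ for large $C_0$. By (A9), no point with $d_\mu>0$ is quiet. Markov's inequality applied to $\sum_{\mu\notin\mathcal F}d_\mu$ now gives $\sum_{\mu\in\mathcal F}d_\mu\ge d/2$ with probability at least $1-C/A$. This holds trivially when $d>k^{1/2}$.

*Step 5: the test.* Put

$$\mathcal Q(M)=\sum_{\mu\in\mathcal F}W_\mu^2MW_\mu^2,\qquad z=d\delta^2h^2/4.$$

Reject $H_d$ if (A8) holds, $|\mathcal F|\le Am$ and $\langle D_3,\mathcal QD_4\rangle\le z$.

Condition on $D_1$ and $D_2$. By (A7) and summability of $j^{-6/5}$,

$$\mathrm{tr}(\mathcal Q^2)=\sum_{\mu,\mu'\in\mathcal F}\{\mathrm{tr}(W_\mu^2W_{\mu'}^2)\}^2\le Cq^2|\mathcal F|.$$

Since $R_d\ge k^2qm^{1/2}/d$, the condition for (A10) holds when $|\mathcal F|\le Am$ and $C_0$ is large. Under the null hypothesis, when $\sum_{\mu\in\mathcal F}d_\mu\ge d/2$, (A9) gives

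$$\langle D,\mathcal QD\rangle=\sum_{\mu\in\mathcal F}\|W_\mu DW_\mu\|_F^2\ge2z.$$

Both error probabilities are therefore at most $C/A+C(r/n)^{1/2}$, which can be made less than $\eta$.

*Step 6: the case $d>r/2$.* Put $d'=r-d\ge q$. Construct (3) in dimension $2d'$, with codimension $q$ and condition number $\kappa^{1/2}$. Denote its parameters by $k'$ and $h'$, so that $k'$ is of order $d'/q$. Append $r-2d'$ coordinates, all lying in $\mathcal B_0$, on which $\Sigma_0=\kappa I$.

Set $W_\mu=(k')^{-1/2}I$ on the appended coordinates, and use the grid of spacing $\delta h'$ in $[0,\kappa^{1/2}+2\epsilon_0]$. On this grid $\kappa-\mu\ge6\epsilon_0$, so (A6) holds with $h'$ after reducing $\delta$ to a constant depending on $\kappa$.

Step 1 is unchanged. By Weyl's inequality, at most $r-2d'$ eigenvalues of $\Sigma$ exceed $\kappa^{1/2}+2\epsilon_0$. Step 2 therefore applies with $\sum_\mu d_\mu\ge d-(r-2d')=d'$.

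Flag all grid points. The appended coordinates add at most $r/(k')^2$ to (A7), so

$$\{\mathrm{tr}(\mathcal Q^2)\}^{1/2}\le C\{q(k')^{1/2}+r/k'\}.$$

Take $z=d'(\delta h')^2/4\ge cq/k'$, and reject if (A8) holds and $\langle D_3,\mathcal QD_4\rangle\le z$. Then (A10) applies once $n$ is a sufficiently large multiple of $r+(k')^{3/2}$. □

*Proof of Theorem 2(ii).* Use $\theta_0$ and Steps 1, 3 and 4 with $d=1$, noting that $n/r\to\infty$. Choose $\gamma\in(0,1/3)$ with $(1-3\gamma)^2(1+\epsilon)>1$. Fix $A$ large, and then a constant $M$ large in terms of $A$ and $\gamma$.

Let $\Pi_\mu$ project onto the blocks with $N_{\mu j}\le M$. Let $T_\mu$ be the supremum of $|y^{\mathrm T}(S-\Sigma_0)x|$ over orthonormal pairs in its range, with $T_\mu=0$ if there are none. Reject $H_1$ if (A8) holds, no point is flagged by (A11), and

$$T_\mu\le(1-2\gamma)\mu h/2\qquad(\mu\in\mathcal M).\tag{A14}$$

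*Power.* Under $\theta_0$, (A12) shows that the probability of any flag is at most $C/k$. The range of $\Pi_\mu$ has dimension at most $2Mq=o(\log k)$. On it, the eigenvalues of $\Sigma_0$ are $\mu\{1+o(1)\}$, uniformly. A net argument and Bernstein's inequality give $\max_\mu\|\Pi_\mu(S-\Sigma_0)\Pi_\mu\|\le Ch$ with probability tending to one.

On this event, a net of orthonormal pairs with sufficiently small fixed mesh determines $T_\mu$ to within $\gamma\mu h/2$. The net has $k^{o(1)}$ points. For each pair, $y^{\mathrm T}(S-\Sigma_0)x$ is an average of $n-p-1$ independent centred variables with variance $\mu^2\{1+o(1)\}$ and bounded subexponential norm. Bernstein's inequality bounds the probability that its modulus exceeds $(1-3\gamma)\mu h/2$ by

$$2\exp[-\{1+o(1)\}(1-3\gamma)^2nh^2/8]\le k^{-(1-3\gamma)^2(1+\epsilon)+o(1)}.$$

A union bound shows that (A14) holds with probability tending to one.

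*Level.* Consider a null parameter retained in Step 1. Let $v\in\mathcal B$ be a unit eigenvector with eigenvalue $\omega$, and round $\omega$ down to $\mu\in\mathcal M$. If $\mu$ is not quiet, the rejection probability is at most $C/A$.

Suppose that $\mu$ is quiet, write $N=N_\mu$, and let $C_A$ denote constants depending on $A$ and $\kappa$. By (A13), $\|N^{-3/10}DN^{-3/10}\|\le C_Ah$. The identity $(\Sigma_0-\mu I)v=(\omega-\mu)v-Dv$ and Hölder's inequality give

$$\|N^{7/10}v\|\le2+C_A\|N^{3/10}v\|\le2+C_A\|N^{7/10}v\|^{3/7}.$$

Hence $\|N^{7/10}v\|\le C_A$. Take $\tau$ large enough that $\|\sum_jv_j\|\le1/M$, and put $x=\Pi_\mu v$. Then

$$\|v-x\|\le C_AM^{-7/10},\qquad \Bigl\|\sum_jx_j\Bigr\|\le C_AM^{-1/5},$$

where the second bound uses $\sum_{N_{\mu j}>M}N_{\mu j}^{-7/5}\le CM^{-2/5}$. Moreover,

$$\|(\Sigma_0-\omega I)x+\Pi_\mu Dx\|=\|\Pi_\mu D(v-x)\|\le C_AhM^{3/10}\|N^{3/10}(v-x)\|\le C_AhM^{-1/10}.\tag{A15}$$

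The bound on $\|N^{7/10}v\|$ shows that $\rho=x^{\mathrm T}\Sigma_0x/\|x\|^2$ is within $C_Ah$ of $\mu$. It also shows that some $\lambda_i$ is within $C_Ah$ of $\mu$, and we may take $i<k$ because neighbouring eigenvalues differ by at most $Ch$. Subtracting $\sum_jx_j$ from block $i$ of $x$ gives a vector $x'\in\mathcal B_0$. For large $M$ it lies in the range of $\Pi_\mu$.

Put $\pi_j=\|x_j'\|^2/\|x'\|^2$. The equality case of Proposition 1 gives

$$\sinh^2(h/2)\le\frac12\sum_{j,l}\pi_j\pi_l\frac{(\lambda_j-\lambda_l)^2}{\lambda_j\lambda_l}\le\frac{\|(\Sigma_0-\rho I)x'\|^2}{(\mu-Mh)^2\|x'\|^2}.$$

Since $\|(\Sigma_0-\rho I)(x-x')\|\le C_AhM^{-1/5}$ and $\mu\ge1-o(1)$,

$$\|(\Sigma_0-\rho I)x\|\ge\{1-C_AM^{-1/5}-o(1)\}\mu h/2.$$

Let $y$ be the unit vector in the direction of $(\Sigma_0-\rho I)x$. It lies in the range of $\Pi_\mu$ and is orthogonal to $x$. By (A15), for large $M$ and then large $k$,

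$$|y^{\mathrm T}Dx|/\|x\|\ge(1-\gamma)\mu h/2.$$

The vectors $x$ and $y$ are nonrandom, and $y^{\mathrm T}Sx/\|x\|$ has standard deviation $O(n^{-1/2})=o(h)$. Thus (A14) fails with probability tending to one, uniformly. The level is at most $C/A+o(1)$, which is eventually less than $\eta$.

Finally, if $r\to\infty$ and $q=o(\log r)$, then $kq/r\to1$ and $\log k/\log r\to1$. This gives the formula for $n_1$. □

*Proof of Corollary 2.* The hypothesis states that $\mathcal B^\perp$, of codimension $p$, contains $d$ orthonormal eigenvectors. The lower bounds keep $\beta$ fixed and use only the codimension of the subspace, so they apply to $\mathcal B^\perp$. For the upper bounds, construct $\mathcal B_0$ with codimension $p$ and let $\beta_0$ be $\tau$ times an orthonormal basis matrix for $\mathcal B_0^\perp$. Step 1 then places $\mathcal B^\perp$ near $\mathcal B_0$, and the remaining steps are unchanged. □

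## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Cai, T. T. & Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–88.

Collier, O., Comminges, L. & Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–58.

Cook, R. D., Li, B. & Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statist. Sinica* **20**, 927–1010.

Eising, R. (1984). Between controllable and uncontrollable. *Syst. Contr. Lett.* **4**, 263–4.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

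Karow, M. & Kressner, D. (2009). On the structured distance to uncontrollability. *Syst. Contr. Lett.* **58**, 128–32.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Berlin: Springer.

Ma, L., Kang, H. & Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge: Cambridge University Press.

Mengi, E. (2012). Nearest linear systems with highly deficient reachable subspaces. *SIAM J. Matrix Anal. Appl.* **33**, 1000–17.

Schott, J. R. (2013). On the likelihood ratio test for envelope models in multivariate linear regression. *Biometrika* **100**, 531–7.

Silin, I. & Fan, J. (2020). Hypothesis testing for eigenspaces of covariance matrix. arXiv:2002.09810.

Su, Z. & Cook, R. D. (2012). Inner envelopes: efficient estimation in multivariate linear regression. *Biometrika* **99**, 687–702.

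Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Zhang, X. & Mai, Q. (2018). Model-free envelope dimension selection. *Electron. J. Statist.* **12**, 2193–216.
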